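# NONPARAMETRIC ESTIMATION OF COST FUNCTIONS FROM FACTOR DEMANDS, WITHOUT SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Data on factor demands are known to speed up the estimation of a smooth cost function. We determine how much they help when cost minimisation is the only structural assumption. There are $p\ge2$ inputs, used in bounded quantities, and one output. Output and relative prices have an unknown density, bounded above and below on a cube, and errors are sub-Gaussian (normal, for the lower bounds). We show that minimax mean integrated squared error is $n^{-\gamma+o(1)}$, where $\gamma=4p/\{(p+1)(p+2)\}$. Conditional on the design, the rate is found up to a logarithmic factor. It is attained by a linear-programming estimator with no smoothing parameter. Under constant returns to scale the exponent is $\min\{1,4/(p+1)\}$, so that two or three inputs permit an almost parametric rate. In contrast, least squares, constrained only by the revealed-preference inequalities, understates costs. When $p\ge3$, or $p\ge4$ under constant returns, it misses the minimax rate by a power of $n$ at every technology.

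**KEYWORDS.** Cost function, derivative data, dimension reduction, least squares, minimax rate, revealed preference, shape constraints, Shephard's Lemma.

**SHORT TITLE.** Cost functions without smoothness.

## 1. INTRODUCTION

Production theory says that a cost function increases with output, that it is concave and homogeneous in prices, and that its price derivatives are the factor demands (Shephard, 1953). It does not say that the function is smooth. Fixed-proportion techniques create kinks in prices, and indivisibilities create jumps in output. A long line of work therefore analyses production data using optimising behaviour alone (Afriat, 1972; Hanoch and Rothschild, 1972; Varian, 1984). When quantities are measured with error, the standard device is least squares subject to revealed-preference inequalities; see Varian (1985) and Epstein and Yatchew (1985).

A second line of work treats factor demands as derivative data. Hall and Yatchew (2007, 2010) showed that such data reduce the effective dimension of a nonparametric problem. In the later paper they found that a cost function with two or three inputs can be estimated almost as fast as a function of one variable. That analysis uses a regular grid and rapidly decaying Fourier coefficients. Subsequent results, such as those of Dai and Chien (2017), Dai (2025) and Brogat-Motte *et al.* (2026), assume that the function lies in a reproducing kernel Hilbert space. Here we ask how much of the gain follows from economic theory itself, and whether least squares delivers it.

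A rough calculation shows what to expect. Let there be $d=p-1$ relative prices. Monotonicity and concavity leave room to alter costs by $h^2$ within a cell of length $h^2$ in output and $h$ in each price. If $h^{d+2}$ is a small multiple of $n^{-1}$, most cells are empty. We can then add a staircase which is flat at every observation, but climbs with average price slope $h$. The price derivatives carry no trace of it. Over a price range $R$ it reaches height $hR$, and it occupies volume $hR\cdot R^d$. The cost levels fail to reveal it if $nR^d(hR)^3\le1$. Solving for $(hR)^2$ gives $n^{-4p/\{(p+1)(p+2)\}}$.

We prove that this is the minimax exponent, for bounded input quantities, normal errors and an unknown design density bounded above and below. Kinks and jumps, wherever they lie, do not make it worse. With two inputs the exponent is $2/3$, as for a monotone function of one variable. With three it is $3/5$, so the one-variable rate needs more than cost minimisation. Under constant returns to scale the staircase is harmless, and three inputs can be handled at a nearly parametric rate. We also prove that revealed-preference least squares has a downward bias which, beyond the smallest dimensions, exceeds the optimal error by a power of $n$, whatever the true technology.

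The closest statistical results concern level data. A unit cost function is, apart from sign, the support function of a convex set. Guntuboyina (2012) showed that noisy values of a support function in $\mathbb R^p$ yield the minimax rate $n^{-4/(p+3)}$. Least squares is suboptimal in high dimensions for that problem and for convex regression (Kur *et al.*, 2020, 2024), and in convex regression it can be so at a fixed quadratic (Cheng and Zhang, 2026). We know of no earlier minimax rates for these classes, in several dimensions, when derivatives are observed as well.

Section 2 describes the model. Section 3 introduces the estimator and bounds its risk, and Section 4 gives lower bounds. Least squares is treated in Section 5, and particular cases in Section 6. Proofs are in the Appendices.

We write $|\cdot|$ for Euclidean length or for volume, and $\operatorname{ave}_A$ for the Lebesgue average over $A$. Positive constants $c$ and $C$ may change from line to line. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

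## 2. MODEL

Let $p\ge2$ and $d=p-1$. Taking the last input as numeraire, write the price vector as $w=(x,1)$, with $x\in\mathcal X=[1,2]^d$. Output is $q\in[0,1]$, and $\mathcal R=[0,1]\times\mathcal X$.

A *technology* is a family of nonempty compact sets $V(q)\subset[0,L]^p$, with $V(q')\subset V(q)$ whenever $q\le q'$. Here $V(q)$ consists of the input bundles that can produce at least $q$. The cost function is

$$g(q,x)=\min_{z\in V(q)}w^Tz,\tag{2.1}$$

and the factor demand $z(q,x)$ is any measurable choice of minimiser. Thus $g$ is nondecreasing in $q$, and concave and Lipschitz in $x$. The first $d$ components of $z(q,x)$ form a supergradient of $g(q,\cdot)$ at $x$.

Let $\mathcal G_1$ be the class of all such cost functions, each understood to come with its demand function. Let $\mathcal G_0$ be the subclass in which $V(q)$ does not depend on $q$. This is the model for constant returns to scale, once costs and inputs are expressed per unit of output. The index $k$ in $\mathcal G_k$ will always be 0 or 1.

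For $i=1,\dots,n$ we observe the design point $(Q_i,X_i)$, together with

$$Y_{0i}=g(Q_i,X_i)+\varepsilon_{0i},\qquad Y_i=z_i+\varepsilon_i.\tag{2.2}$$

Here $z_i=z(Q_i,X_i)$, and $Y_i=(Y_{1i},\dots,Y_{pi})$ holds the measured inputs. Put $W_i=(X_i,1)$, and write $\mathcal D$ for the design. Fix $\Lambda>1$ and $\sigma>0$, and let $\mathcal F$ be the class of densities $f$ on $\mathcal R$ satisfying $\Lambda^{-1}\le f\le\Lambda$. We assume that:

> (a) the design points are independent, with density $f\in\mathcal F$; (b) given $\mathcal D$, the vectors $(\varepsilon_{0i},\dots,\varepsilon_{pi})$ are independent over $i$; and (c) $E\{\exp(s\varepsilon_{ji})\mid\mathcal D\}\le\exp(\sigma^2s^2/2)$ for all $s$, $i$ and $j$. (2.3)

Errors in different equations may be correlated. By *normal errors* we mean the special case where all the $\varepsilon_{ji}$ are independent $N(0,\sigma^2)$ variables, independent of $\mathcal D$.

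## 3. THE ESTIMATOR AND ITS RATE OF CONVERGENCE

*3.1. Revealed-preference constraints.* Let $\mathcal K_1$ be the convex cone of arrays $\zeta=(\zeta_1,\dots,\zeta_n)$, with $\zeta_i\in\mathbb R^p$, such that

$$W_i^T\zeta_i\le W_i^T\zeta_j\quad\text{whenever }Q_i\le Q_j.\tag{3.1}$$

This is the weak axiom of cost minimisation (Varian, 1984). Define $\mathcal K_0$ by imposing the inequality for all pairs. If $g\in\mathcal G_k$ then the true array $z=(z_1,\dots,z_n)$ lies in $\mathcal K_k$. We write $\zeta_{0i}=W_i^T\zeta_i$ for the cost of the $i$th bundle.

*3.2. Definition of $\hat g$.* A *box* is a set $I\times P\subset\mathcal R$, where $I$ is a half-open interval and $P=y+A[0,1)^d$ for a nonsingular matrix $A$. Divide $I$, and each edge of $P$, into equal parts, not necessarily the same number for each. This splits the box into $N$ congruent half-open cells. If every cell contains a design point, define a weight vector $a$ by

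$$a_i=\{N\times(\text{number of design points in the cell containing }(Q_i,X_i))\}^{-1},$$

with $a_i=0$ for points outside the box. Let $\mathcal A$ be the set of all vectors obtained in this way, and put

$$S(\zeta)=\max_{a\in\mathcal A}\ \max_{0\le j\le p}\ \frac1{|a|}\Big|\sum_{i=1}^na_i(Y_{ji}-\zeta_{ji})\Big|.$$

Choose $\hat z$ to minimise

$$S(\zeta)+(\log n)^{1/2}\max_{1\le i\le n}\ \max_{1\le j\le p}\zeta_{ji}\tag{3.2}$$

over nonnegative $\zeta\in\mathcal K_k$, taking the minimiser of least length if there are several. When $k=1$ the estimator is

$$\hat g(q,x)=\min\big\{w^T\hat z_j:\ Q_j\ge\min(q,\max_iQ_i)\big\}.$$

When $k=0$ the minimum is over all $j$. In either case $\hat g$ is itself a cost function, and $\hat z_i$ is a cost-minimising bundle at $(Q_i,X_i)$.

The procedure uses no knowledge of $L$, $\sigma$, $\Lambda$ or $f$. For fixed $p$ the size of $\mathcal A$ is polynomial in $n$, so (3.2) is a linear program of polynomial size, though of high degree. Fitting by the largest local residual sum goes back to Nemirovski (1985); see also Davies and Kovac (2001) and Dümbgen (2003). Our version gives each cell equal weight, which removes the design density. It also admits boxes of every shape and orientation, which lets them fit between kinks.

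*3.3. Mean integrated squared error.* Define

$$\gamma_1=\frac{4p}{(p+1)(p+2)},\qquad\gamma_0=\min\Big\{1,\frac4{p+1}\Big\}.$$

Put $r_n=(n^{-1}\log n)^{\gamma_k}$, multiplied by $\log n$ if $(k,p)=(1,2)$, and by $(\log n)^2$ if $(k,p)=(0,3)$.

**Theorem 3.1.** *Assume (2.3). There is a constant $C=C(p,L,\Lambda,\sigma)$ such that, for all large $n$,*

$$\sup_{f\in\mathcal F}\ \sup_{g\in\mathcal G_k}E\int_{\mathcal R}(\hat g-g)^2\le Cr_n.$$

*Moreover, with probability at least $1-n^{-4}$ the design satisfies*

$$\sup_{g\in\mathcal G_k}E\Big\{\int_{\mathcal R}(\hat g-g)^2\,\Big|\,\mathcal D\Big\}\le Cr_n.$$

The proof, in Appendices A.1–A.4, uses the cost data to fix the average of $g$ over a large box. The demand data then carry that average down through smaller boxes to a single point. Each box is shaped to a region on which costs are nearly linear in prices, and concavity ensures that these regions are rarely small.

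## 4. LOWER BOUNDS

*4.1. Risk conditional on the design.* We begin with conditional risk, which is the criterion used by Hall and Yatchew (2010). Infima below are over all estimators $\tilde g$.

**Theorem 4.1.** *Assume (2.3), with normal errors. There is $c>0$ such that, for each $f\in\mathcal F$, with probability tending to 1,*

$$\inf_{\tilde g}\sup_{g\in\mathcal G_k}E\Big\{\int_{\mathcal R}(\tilde g-g)^2\,\Big|\,\mathcal D\Big\}\ge cn^{-\gamma_k}.$$

*When $k=0$ the same bound holds for unconditional risk, even if $f$ is known.*

*4.2. Unconditional risk.* For $k=1$, the staircase behind Theorem 4.1 is built after the design has been seen. One might hope that a technology fixed in advance could not hide from a random sample. If the design density is unknown, it can do so almost as well.

**Theorem 4.2.** *Assume (2.3), with normal errors. For every $\Lambda>1$ and $\eta>0$, and all large $n$,*

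$$\inf_{\tilde g}\ \sup_{f\in\mathcal F}\ \sup_{g\in\mathcal G_1}E\int_{\mathcal R}(\tilde g-g)^2\ge n^{-\gamma_1-\eta}.$$

Together, the three theorems show that minimax risk over $\mathcal F\times\mathcal G_k$ equals $n^{-\gamma_k+o(1)}$. The lower bounds are proved in Appendices A.5–A.7. They use only cost functions with a uniformly bounded output derivative and uniformly bounded second price derivatives. Assuming that much smoothness therefore does not improve the exponents.

Joint perturbation of a regression function and a design density is used by Robins *et al.* (2009). Moment matching is a standard tool (see e.g. Wu and Yang, 2016), and Aronow and Lopatto (2026) apply it to variance estimation under rough designs. The difficulty here is that the perturbed demands must remain the gradient of one function, so neighbouring cells cannot be randomised separately. We deal with this by an inclusion–exclusion identity over clusters of cells.

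## 5. LEAST SQUARES

*5.1. The estimator.* Fix weights $\theta_0\ge0$ and $\theta_1,\dots,\theta_p>0$. Let $\check z$ minimise

$$\sum_{j=0}^p\theta_j\sum_{i=1}^n(Y_{ji}-\zeta_{ji})^2\quad\text{over }\zeta\in\mathcal K_k.\tag{5.1}$$

With $\theta_0=0$ this is the quadratic program of Varian (1985), for additive errors. With $\theta_0>0$ it is Hall and Yatchew's weighted criterion for costs and all $p$ demands, with the restrictions of theory in place of a truncated series.

Let $\check g$ be any measurable function such that

$$\check g(q,x)\le w^T\check z_i\quad\text{whenever }k(Q_i-q)\ge0.\tag{5.2}$$

Every cost function that rationalises the fitted bundles satisfies (5.2), since a bundle that produces $Q_i$ also produces less.

*5.2. A bias present at every technology.* The next result is proved in Appendix A.8.

**Theorem 5.1.** *Assume (2.3), with normal errors. Let $k=1$ and $p\ge2$, or $k=0$ and $p\ge4$. Then for every $f\in\mathcal F$ and every $g\in\mathcal G_k$,*

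$$\lim_{c\downarrow0}\ \liminf_{n\to\infty}\ P\Big\{\int_{\mathcal R}(\check g-g)^2\ge c\,n^{-2/(p-1+2k)}\Big\}=1.$$

The exponent is less than $\gamma_1$ when $k=1$ and $p\ge3$, and less than $\gamma_0$ when $k=0$ and $p\ge4$. The proof shows that a positively weighted average of fitted costs falls short of its true value. The reason is that making all the fitted bundles cheaper at their own prices slackens (3.1), and leaves more room to follow the noise. No fixed choice of weights prevents this.

## 6. PARTICULAR CASES

*6.1. The value of demand data.* An estimator that uses only the $Y_{0i}$ has worst-case risk at least of order $n^{-4/(p+3+2k)}$; see Appendix A.5. Table 1 compares the exponents.

| Number of inputs | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\mathcal G_1$: optimal | 2/3 | 3/5 | 8/15 | 10/21 |
| $\mathcal G_1$: costs alone, at most | 4/7 | 1/2 | 4/9 | 2/5 |
| $\mathcal G_1$: least squares, at most | 2/3 | 1/2 | 2/5 | 1/3 |
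| $\mathcal G_0$: optimal | 1 | 1 | 4/5 | 2/3 |
| $\mathcal G_0$: costs alone, at most | 4/5 | 2/3 | 4/7 | 1/2 |
| $\mathcal G_0$: least squares, at most | | | 2/3 | 1/2 |

**TABLE 1. Exponents of integrated squared error**

Under constant returns, demand data remove two price dimensions, just as in the smooth theory. With variable returns the gain is smaller. Hall and Yatchew's variance formula, balanced against the bias appropriate to one output derivative and two price derivatives, suggests the exponent $4/(p+3)$ for $p\ge3$. The correct value in our model is $\gamma_1=4/(p+3+2/p)$. This does not conflict with their theorem, whose smoothness condition excludes staircases at the scale of the design.

*6.2. What is not determined.* Our bounds differ by logarithmic factors, and by a factor $n^{o(1)}$ for unconditional risk over $\mathcal G_1$. Theorem 4.2 does not cover a known or smooth design density, for which unconditional risk may be smaller. Theorem 5.1 does not cover versions of (5.1) with further constraints or penalties.

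## A. APPENDICES

*A.1. Two preliminary events.* Boxes form a Vapnik–Chervonenkis class. Write $P_n$ for the empirical distribution of the design. The relative deviation inequality (Anthony and Shawe-Taylor, 1993) says that the chance that $P(B)-P_n(B)>sP(B)^{1/2}$ for some box $B$ is at most $Cn^Ce^{-ns^2/4}$. Take $\delta=Cn^{-1}\log n$ with $C$ large, and $s^2=\delta/(4\Lambda)$. Then with probability at least $1-n^{-4}$, every box of volume $v\ge\delta$ contains at least $nv/(2\Lambda)$ design points. Call this event $\mathcal E_1$.

Next, $\#\mathcal A\le n^C$. Indeed, no edge is divided into more than $n$ parts. Given the numbers of parts, cell memberships are determined by the signs of $O(n^2)$ affine functions of $(A^{-1},A^{-1}y)$ and of the two corresponding parameters of $I$. In fixed dimension these have polynomially many sign patterns.

By (2.3) and a union bound, the event $\mathcal E_2=\{S(z)\le C(\log n)^{1/2}\}$ has conditional probability at least $1-n^{-4}$, and $E\{S(z)^4\mid\mathcal D\}\lesssim(\log n)^2$. Comparing $\hat z$ with $z$ in (3.2) gives

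$$S(\hat z)\le S(z)+L(\log n)^{1/2},\qquad\max_{i,\,j\ge1}\hat z_{ji}\le L+(\log n)^{-1/2}S(z).$$

By the Cauchy–Schwarz inequality, failure of either event contributes $O(n^{-2})$ to the risk. It therefore suffices to prove that $\int u^2\lesssim r_n$ on $\mathcal E_1\cap\mathcal E_2$, where $u=\hat g-g$. We work on that event until the end of A.4.

There $\hat g$, like $g$, is bounded and has a bounded Lipschitz constant in $x$. If $a$ comes from a box $B$ whose cells have volume at least $\delta$, then $|a|^2\lesssim(n|B|)^{-1}$. Hence

$$\Big|\sum_ia_i(\hat z_{ji}-z_{ji})\Big|\lesssim(\delta/|B|)^{1/2},\qquad0\le j\le p.\tag{A.1}$$

*A.2. Lemma 1.* Fix $q$, and let $G(x)=|x|^2-g(q,x)-\hat g(q,x)$, a convex Lipschitz function on $\mathcal X$. For $0<t\le\frac12$ and $y$ interior to $\mathcal X$, define the symmetric convex set

$$M_t(y)=\{v:\ y\pm v\in\mathcal X,\ \ G(y+v)+G(y-v)-2G(y)\le t\}.$$

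Let $x_t=(1-t)x+tx^*$, where $x^*$ is the centre of $\mathcal X$. Thus $x_t$ is at least $t/2$ from the boundary. Put $\lambda_t(x)=t^{d/2}/|M_t(x_t)|$. Then:

(a) $M_t(x_t)$ contains the ball of radius $ct$ about the origin, and lies in that of radius $t^{1/2}$. If $t\le t'$ then $M_t(y)\subset M_{t'}(y)\subset(t'/t)M_t(y)$. On $y+M_t(y)$, each of $g(q,\cdot)$ and $\hat g(q,\cdot)$ is within $t$ of an affine function.

(b) If $y'-y\in\frac18M_t(y)$, then $\frac14M_t(y)\subset M_t(y')\subset4M_t(y)$.

(c) For any nonnegative function $\Delta$, $\int_{\mathcal X}\operatorname{ave}_{x_t+M_t(x_t)/8}\Delta\,dx\lesssim\int_{\mathcal X}\Delta$.

(d) $\int_{\mathcal X}\lambda_t^2\lesssim1$.

These sets are versions of Macbeath regions, for which analogues of (b) and (d) are classical (Ewald *et al.*, 1970; Brönnimann *et al.*, 1993). The change of variable used for (d) is borrowed from Klartag (2006).

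*Proof of Lemma 1.* The second difference of $G$ is convex in $v$, vanishes at $v=0$, and lies between $2|v|^2$ and $C|v|$. Each convex summand of $G$ exceeds its supporting plane at $y$ by at most this second difference. These facts give (a).

For (b), write $M=M_t(y)$ and subtract a supporting plane, so that $0\le G\le t$ on $y+M$. If $y'-y$ and $v$ lie in $\frac12M$, the second difference at $y'$ is at most $2t$. Hence $\frac14M\subset M_t(y')$. If $y'-y\in\frac18M$, then $y-y'\in\frac12M_t(y')$, and we may exchange the roles of $y$ and $y'$.

For (c), change variable from $x$ to $y=x_t$, at the cost of a factor at most $2^d$. By (b), the points $y$ for which a given $y'$ lies in $y+\frac18M_t(y)$ all belong to $y'+\frac12M_t(y')$, and satisfy $|M_t(y)|\ge4^{-d}|M_t(y')|$. Now apply Fubini's theorem.

For (d), consider the log-concave densities $\pi_\theta(y)\propto\exp[\{\theta^Ty-G(y)\}/t]$ on $\mathcal X$, with mean $y_\theta$ and covariance $\Sigma_\theta$. As for any exponential family with compact, full-dimensional support, $\theta\mapsto y_\theta$ is a diffeomorphism from $\mathbb R^d$ onto the interior of $\mathcal X$ (Brown, 1986, Chapter 3). Its Jacobian matrix is $\Sigma_\theta/t$.

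A log-concave density with mean zero and identity covariance is at most $C_d$ everywhere, and at least $c_d$ on the ball of radius $1/9$ (Lovász and Vempala, 2007, Theorem 5.14). So if $|\Sigma_\theta^{-1/2}v|\le1/9$, then $y_\theta\pm v\in\mathcal X$, and the second difference of $G$ at $y_\theta$ equals

$$t\log\frac{\pi_\theta(y_\theta)^2}{\pi_\theta(y_\theta+v)\,\pi_\theta(y_\theta-v)}\le Ct.$$

Therefore $|M_t(y_\theta)|^2\ge c\det\Sigma_\theta$.

The same density bounds give $\theta^T(y-y_\theta)\le G(y)-G(y_\theta)+Ct$ for all $y\in\mathcal X$. If $y_\theta$ is at least $t/2$ from the boundary, a step of length $t/2$ in direction $\theta$ shows that $|\theta|\le C$. Consequently

$$\int_{\mathcal X}\lambda_t^2\lesssim\int_{|\theta|\le C}\frac{t^d}{\det\Sigma_\theta}\,\det(\Sigma_\theta/t)\,d\theta\lesssim1.\qquad\square$$

*A.3. Lemma 2.* Fix $(q,x)$ and an interval $I\subset[0,1]$ containing $q$. For $J\subset I$ an interval, let $\Delta_J(\cdot)\ge0$ be the increase of $g+\hat g$ between the endpoints of $J$, as a function of prices. Let $\bar u$ be the average of $u(r,\cdot)$ over $r\in I$.

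By John's theorem there is a matrix $A$ such that

$$A[-5,5]^d\subset\tfrac18M_t(x_t)\subset C_dA[-1,1]^d.$$

Define

$$P_t=x_t+A[-1,1]^d,\qquad K_t=|I|\,|P_t|/\delta,\qquad D_t=\operatorname{ave}_{x_t+M_t(x_t)/8}\Delta_I.$$

Let $m$ and $N$ be positive integers with $mN^d\le K_t$, and put

$$E_t=\frac{t+D_t}N+\frac{ND_t}m+\Big(\frac t{K_t}\Big)^{1/2}.\tag{A.2}$$

Let $\varphi$ be a smooth probability density on $P_t$ which, when expressed in the coordinates $y$ of $x_t+Ay$, has derivatives of orders 0 to $d$ bounded by a constant. Then

$$\Big|\int\varphi\bar u-\operatorname{ave}_{P_t}\bar u\Big|\lesssim E_t,\qquad|\operatorname{ave}_{P_t}\bar u|\lesssim E_t+K_t^{-1/2}.\tag{A.3}$$

*Proof of Lemma 2.* We work in the coordinates $y$, and use a standard fact (Evans and Gariepy, 1992, section 6.3). If $\phi$ is concave on a cube of side $s$, then on a concentric cube smaller by a fixed factor,

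$$|\phi|+s|\nabla\phi|\lesssim\operatorname{ave}|\phi|.\tag{A.4}$$

The average is over the larger cube, and $\nabla\phi$ is any supergradient.

By Lemma 1(a) and monotonicity in output, there is one affine function from which every $g(r,\cdot)$, $r\in I$, has mean absolute deviation $\lesssim t+D_t$ on $[-5,5]^d$. By (A.4), all their supergradients on $[-4,4]^d$ are within $C(t+D_t)$ of one vector. Integrating the Laplacian against a smooth cut-off function shows that the Hessian measure of each $g(r,\cdot)$ has total variation $\lesssim t+D_t$ on $[-3,3]^d$. The same is true of $\hat g$.

Divide $I$ into $m$ equal intervals $J$, and $[-1,1]^d$ into $N^d$ equal cubes $\Omega$. In the original coordinates each cell $J\times\Omega$ has volume at least $\delta$. Let $3\Omega$ be the concentric cube with three times the side. With output at the left endpoint of $J$, let $\ell$ and $\hat\ell$ be best affine $L_1(3\Omega)$ approximations to $g$ and $\hat g$, and put

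$$e_{J\Omega}=\operatorname{ave}_{3\Omega}\big(|g-\ell|+|\hat g-\hat\ell|+\Delta_J\big).$$

Two applications of Poincaré's inequality bound $\int_{3\Omega}|g-\ell|$ by $CN^{-2}$ times the Hessian mass in $3\Omega$. The cubes $3\Omega$ have bounded overlap, and $\sum_J\Delta_J=\Delta_I$. Hence

$$\text{the mean of }e_{J\Omega}\text{ over cells is}\ \lesssim(t+D_t)N^{-2}+D_t/m.\tag{A.5}$$

By (A.4), throughout the cell, $g-\ell$ and $\hat g-\hat\ell$ are $O(e_{J\Omega})$ and their supergradients are $O(Ne_{J\Omega})$.

Let $s_i$ be the first $d$ components of $\hat z_i-z_i$. Let $\Gamma$ be the step function equal, on each cell, to the sample mean of $A^Ts_i$ in that cell. Then (A.5) gives

$$\operatorname{ave}_{I\times[-1,1]^d}|\Gamma-\nabla_yu|\lesssim(t+D_t)/N+ND_t/m.$$

Suppose $B\subset[-1,1]^d$ is a rectangle made of whole cubes $\Omega$. Since $A$ has norm $\lesssim t^{1/2}$, (A.1) yields

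$$\Big|\operatorname{ave}_I\int_B\Gamma\,dy\Big|\lesssim|B|\,t^{1/2}(K_t|B|)^{-1/2}\lesssim(t/K_t)^{1/2}.$$

Between grid values the integral is affine in each endpoint of $B$, so the final bound extends to all axis-parallel rectangles. Thus

$$\sup_B\Big|\int_B\nabla_y\bar u\,dy\Big|\lesssim E_t.\tag{A.6}$$

Let $\varphi_l$ be $\varphi$ averaged over its first $l$ coordinates, so that $\varphi_0=\varphi$ and $\varphi_d=2^{-d}$. Put $v_l=\int_{-1}^{y_l}(\varphi_{l-1}-\varphi_l)\,dy_l$, which vanishes at $y_l=\pm1$. Then

$$\int(\varphi-2^{-d})\,\bar u=-\sum_l\int v_l\,\partial_l\bar u.$$

Applying the fundamental theorem of calculus in each coordinate expresses $v_l$ as a signed mixture, of bounded total mass, of indicators of rectangles. So (A.6) proves the first part of (A.3).

Finally, $\nabla_yu$ varies by $O(t+D_t)$ over $I\times[-1,1]^d$, and its average is $O(E_t)$. Hence $|\nabla_yu|\lesssim t+D_t+E_t$, and the oscillation of $u$ on a cell is $\lesssim(t+D_t+E_t)/N+e_{J\Omega}$. By (A.5), $\operatorname{ave}_{P_t}\bar u$ is within $CE_t$ of $\sum_ia_iu(Q_i,X_i)$, where $a$ is the weight vector of the whole box. By (A.1) with $j=0$, that sum is $O(K_t^{-1/2})$. $\square$

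*A.4. Proof of Theorem 3.1.* Call the numbers $\frac12(1+c_0)^{-j}$, $j=0,1,\dots$, *scales*, where $c_0$ is a small constant. Let $t<t'$ be consecutive scales, and put $M=M_t(x_t)$. By Lemma 1(a), $x_{t'}-x_t\in Cc_0M$. For small $c_0$, parts (a) and (b) then give $\frac14M\subset M_{t'}(x_{t'})\subset8M$. Reducing $c_0$ if necessary, both $P_t$ and $P_{t'}$ contain $x_t+cM$ and lie in $x_t+CM$.

A bump $\varphi$ of fixed profile, supported on a small fixed dilate of $P_t$ about $x_t$, therefore meets the conditions of Lemma 2 at both scales. It follows that

$$|\operatorname{ave}_{P_t}\bar u-\operatorname{ave}_{P_{t'}}\bar u|\lesssim E_t+E_{t'}.$$

At any scale $\tau$, the Lipschitz property, Lemma 1(a) and the symmetry of $P_\tau$ give $|u(q,x)-\operatorname{ave}_{P_\tau}\bar u|\lesssim\tau+D_\tau$. Summing over scales from $\tau$ to $T$, we obtain

$$|u(q,x)|\lesssim\tau+D_\tau+\sum_{\tau\le t\le T}E_t+K_T^{-1/2}.\tag{A.7}$$

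This holds for any choice of $I$, $\tau\le T$ and integers $m_t,N_t$ with $m_tN_t^d\le K_t$. When $k=0$ we take $I=[0,1]$ and $m_t=1$, and then $D_t=0$.

*The case $k=1$, or $k=0$ and $d\ge3$.* Write $\gamma=\gamma_k$. Direct calculation shows that

$$\frac2\gamma-k-2=\frac d2\Big(1-\frac2{d+k}\Big).\tag{A.8}$$

Let $C_1$ be a large constant. For a scale $\tau\ge(C_1\delta)^{\gamma/2}$, define $\nu\ge1$ by $C_1\delta\,\nu^{1+2k}=\tau^{2/\gamma}$. Let $T$ be the largest scale not exceeding $\tau^{1-2/(d+k)}$, so that $(T/\tau)^{d+k}\asymp\tau^{-2}$. When $k=1$ take $I=[q-b,q+b]\cap[0,1]$, with $b=\tau/\nu^2$. For scales between $\tau$ and $T$ put

$$\mu_t=\min(t/\tau,\,T/t)^{1/7}.$$

Note that $\sum_t\mu_t^{-1}\lesssim1$.

Call $(q,x)$ *regular* if $\lambda_t\le\nu\mu_t$ and $D_t\le\tau\mu_t^2$ at all these scales. When $k=1$, monotonicity gives $\int_0^1\Delta_I\,dq\lesssim b$, so that $\int_{\mathcal R}D_t\lesssim b$ by Lemma 1(c). By Lemma 1(d) and Markov's inequality, the points that are not regular have measure $\lesssim\sum_t(\nu\mu_t)^{-2}\lesssim\nu^{-2}$.

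At a regular point, (A.8) gives

$$K_t\ge c\,\frac{(\tau/\nu^2)^k\,t^{d/2}}{\nu\mu_t\delta}\ge c\,C_1\,\tau^{-2}(t/T)^{d/2}\mu_t^{-1}.\tag{A.9}$$

Choose $N_t=\lceil\mu_t^3t/\tau\rceil$ and $m_t=\lceil\mu_t^3N_t\rceil^k$. Then

$$m_tN_t^d\lesssim\tau^{-2}(t/T)^{d+k}\mu_t^{3d+6k}.$$

Because $d+2k\ge2$, we have $\mu_t^{3d+6k+1}\le(T/t)^{d/2+k}$. So $m_tN_t^d\le K_t$ if $C_1$ is large enough.

The first two terms in (A.2) are now $O(\tau/\mu_t)$. By (A.9), the square of the third is $\lesssim\tau^2\mu_t\,t(T/t)^{d/2}$. Here

$$t(T/t)^{d/2}\asymp\begin{cases}(t/T)^{1/2}&\text{if }d=1,\\(\tau/T)^{1/2}&\text{if }d=2,\\\tau^{k/(d+k)}(\tau/t)^{d/2-1}&\text{if }d\ge3,\end{cases}$$

which is $O(\mu_t^{-3})$ in each case. Thus $E_t\lesssim\tau/\mu_t$. Also $D_\tau\le\tau$ and $K_T^{-1/2}\lesssim\tau$. By (A.7), $|u|\le C\tau$ at regular points, and hence

$$|\{|u|>C\tau\}|\lesssim(\delta^{\gamma/2}/\tau)^\beta,\qquad\beta=\frac4{(1+2k)\gamma}.$$

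We have $\beta>2$, except that $\beta=2$ when $k=d=1$. Since $u$ is bounded, summing over scales gives $\int u^2\lesssim\delta^\gamma$, with an extra factor $\log n$ in the exceptional case.

*The case $k=0$ and $d\le2$.* Take $T=\frac12$, and let $\tau$ be a scale close to a large multiple of $\delta^{1/2}$. For $t\ge\tau$, Lemma 1(a) gives $K_t\ge ct^d/\delta\ge1$. With $N_t=\lfloor K_t^{1/d}\rfloor$ we have $E_t\lesssim(t/K_t)^{1/2}$, so that

$$|u|\lesssim\delta^{1/2}+\sum_t(\delta\lambda_t\,t^{1-d/2})^{1/2}.$$

By Lemma 1(d) and Minkowski's inequality, $\int u^2\lesssim\delta$ if $d=1$, and $\int u^2\lesssim\delta(\log n)^2$ if $d=2$. $\square$

*A.5. Perturbations, and proof of Theorem 4.1 when $k=0$.* Let $g$ be continuously differentiable, nondecreasing in $q$ and concave in $x$, and suppose that $z=(\nabla_xg,\ g-x^T\nabla_xg)$ takes values in $[0,L]^p$. Then $g\in\mathcal G_1$, with demand function $z$: take $V(q)=\{z(q',x'):q'\ge q,\ x'\in\mathcal X\}$. The function

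$$g_0(q,x)=\tfrac14L\,(1+kq)\,(x_1\cdots x_d)^{1/p}$$

has demands interior to $[0,L]^p$ and a negative definite price Hessian. Its output derivative is positive when $k=1$.

Let $1/h$ be an integer, and divide $\mathcal R$ into *cells* of length $h^2$ in output and $h$ in each price. Take a smooth $\psi\ge0$, supported on $[-1,1]$, whose integer translates sum to 1. Products of its rescaled translates give a partition of unity $(\psi_v)$, indexed by the vertices $v$ of the cells. Given *heights* $H_v$, put

$$g_H=g_0+\sum_vH_v\psi_v.$$

On a cell, only the heights at its corners matter. For a small constant $c$, we have $g_H\in\mathcal G_k$ provided that

$$\max_v|H_v|\le c,\qquad|H_v-H_{v'}|\le ch^2\ \text{ for corners }v,v'\text{ of a common cell},\tag{A.10}$$

and, when $k=0$, the heights do not vary with output. Indeed, (A.10) makes the perturbation, its output derivative and its first two price derivatives all $O(c)$. We shall also use the following property:

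> Adding a constant to the heights at all corners of a cell adds that constant to the means of $Y_0$ and $Y_p$ in the cell, and leaves the other means there unchanged. (A.11)

We use Assouad's argument in the following form (Tsybakov, 2009, section 2.7). Let $\phi_1,\dots,\phi_J$ have disjoint supports, up to null sets, with $\int\phi_B^2\ge\alpha^2/J$. For $\omega\in\{\pm1\}^J$ put $g_\omega=g_0+\sum_B\omega_B\phi_B$. Estimate $\omega_B$ by the sign of $\int(\tilde g-g_0)\phi_B$, and let $\Xi$ be the fraction of wrong signs. For any data distributions $P_\omega$, with $\omega$ uniformly distributed,

$$\int(\tilde g-g_\omega)^2\ge\alpha^2\,\Xi,\qquad E\,\Xi\ge\tfrac12(1-\overline{TV}).\tag{A.12}$$

Here $\overline{TV}$ is the average total variation distance between pairs $P_\omega$, $P_{\omega'}$ that differ in one sign. Its square is at most half the average Kullback–Leibler divergence.

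For $k=0$, put heights $\pm ch^2$ at the interior price vertices whose indices are all even, and zero elsewhere. Then $J\asymp h^{-d}$ and $\alpha\asymp ch^2$. Each observation is affected by at most one sign, and its mean changes by $O(ch)$. So, for any design, the average divergence is $\lesssim c^2nh^{d+2}$. Taking $h\asymp n^{-1/(d+2)}$ and $c$ small gives the lower bound $n^{-4/(d+2)}$. The pair $g_0\pm cn^{-1/2}$ gives the lower bound $n^{-1}$. Neither construction depends on the design, so both assertions about $k=0$ follow. $\square$

If only the $Y_{0i}$ are observed, use the same bumps, localised also in output when $k=1$. The average divergence is then $\lesssim c^2nh^{d+2k+4}$. This gives the bound $n^{-4/(p+3+2k)}$ quoted in Section 6.

*A.6. Proof of Theorem 4.1 when $k=1$.* Put $r=\lfloor h^{-4/(d+3)}\rfloor\le1/h$. Form as many disjoint *blocks*, of $r$ cells along each of the $p$ axes, as will fit in a regular array. Their number is $J\asymp h^{-(d+2)}r^{-(d+1)}$, and

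$$n(h^2r)^2/J\lesssim nh^{d+2},\qquad(h^2r)^2\asymp(h^{d+2})^{\gamma_1}.\tag{A.13}$$

Let $\mathcal V_0$ be the set of vertices that are not interior to a block. A *step* joins two corners of a common cell.

Choose $h$ so that $nh^{d+2}$ tends to a small positive constant. Call a cell *occupied* if it contains a design point, and a step *free* if it joins corners of an occupied cell. Let $t_v$ be the least number of non-free steps on a path from $v$ to $\mathcal V_0$. Then $t_v\le r$, the value of $t_v$ changes by at most 1 in a step, and it is constant on the corners of each occupied cell. For $v$ in block $B$ put $H_v=ch^2\omega_Bt_v$, and put $H_v=0$ elsewhere. Condition (A.10) holds.

We show that these heights are large, by a counting argument familiar from first-passage percolation (Kesten, 1986). Let $l=\lfloor r/4\rfloor$. Suppose that $v$ is at least $l$ steps from $\mathcal V_0$, and that $t_v<l/2$. Then some self-avoiding path of $l$ steps from $v$ has at least $l/2$ free steps. A cell accounts for at most $2^p$ of them, so the path touches at least $2^{-p-1}l$ occupied cells.

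There are at most $C^l$ choices of the path and of those cells. Any $j$ given cells are all occupied with probability at most $(\Lambda nh^{d+2})^j$. If $nh^{d+2}$ is small enough, the event therefore has probability at most $e^{-l}$. There are $O(n)$ vertices, and $l$ grows like a power of $n$. So, with probability tending to 1, $t_v\ge l/2$ for all such $v$. In that case (A.12) applies with $\alpha\asymp h^2r$.

By (A.11), changing $\omega_B$ affects only the observations in block $B$, and moves their means by $O(h^2r)$. By (A.13) the average divergence is $\lesssim nh^{d+2}$, which is small, and $\alpha^2\asymp n^{-\gamma_1}$. $\square$

*A.7. Proof of Theorem 4.2.* Keep the blocks of A.6, but now take $nh^{d+2}\asymp n^{-\eta}$. Fix an integer $m>1/\eta$. Constants in this proof may depend on $m$.

Two cells are *adjacent* if they share a corner. A *cluster* is a connected component of the set of occupied cells, so distinct clusters have no corner in common. Let $\mathcal C$ be the event that no cluster holds more than $m$ design points. If $\mathcal C$ fails, some design point has $m$ others within $m$ cells of it. Hence, uniformly in $f\in\mathcal F$,

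$$1-P(\mathcal C)\lesssim n(nh^{d+2})^m\to0.\tag{A.14}$$

*The heights.* For $v$ in block $B$, let $F_v$ be $c_1\omega_B$ times the number of steps from $v$ to $\mathcal V_0$, where $c_1$ is a small constant. Put $F_v=0$ elsewhere. The heights will be

$$H_v=s(F_v+\xi_v),\qquad s=h^2/(\log n)^2,$$

with random $\xi_v$. Let $\pi(\xi)=\frac12e^{-|\xi|}$.

For each nonempty connected set $A$ of at most $m$ cells, fix one of its corners $v(A)$, and define

$$\ell(A)=\sum_{v\text{ a corner of }A}\log\frac{\pi(\xi_v+F_v-F_{v(A)})}{\pi(\xi_v)}.$$

For any other set of at most $m$ cells, let $\ell(A)$ be the sum over its components, with $\ell(\emptyset)=0$. Put

$$\kappa_A=\sum_{A'\subset A}(-1)^{\#(A\setminus A')}\ell(A').$$

If $A$ splits into two nonempty, non-adjacent parts $A_1$ and $A_2$, then $\ell(A')=\ell(A'\cap A_1)+\ell(A'\cap A_2)$, and so $\kappa_A=0$. Möbius inversion therefore gives

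$$\ell(A)=\sum_{A'\subset A,\ A'\text{ nonempty and connected}}\kappa_{A'}.\tag{A.15}$$

Since $\log\pi$ is Lipschitz, $|\kappa_A|\lesssim c_1$ uniformly in $\xi$ and $\omega$. Moreover, $\kappa_A$ involves $\xi_v$ only at corners of $A$.

*The density.* Let $U$ be uniform on $[1,1+c_2]$. The Gram matrix of $1,U,\dots,U^m$ is nonsingular, so there is a polynomial $\Psi$ with

$$E\Psi(U)=0,\qquad E\{U^a\Psi(U)\}=EU^a\quad(1\le a\le m).\tag{A.16}$$

For each nonempty connected set $A$ of at most $m$ cells, and each cell $e\in A$, introduce a variable $\chi_{Ae}\in[1,1+c_2]$. Let $\rho$ equal $\prod_{A\ni e}\chi_{Ae}$ on cell $e$, and put $f=\rho/\int\rho$. Each cell belongs to boundedly many sets $A$. For small $c_2$ we thus have $1\le\rho\le\Lambda$, and $f\in\mathcal F$.

Given $\omega$, let $(\xi,\chi)$ have prior density proportional to

$$\Big(\int\rho\Big)^n\ \prod_v\pi(\xi_v)\ \prod_A\Big\{1+(e^{\kappa_A}-1)\prod_{e\in A}\Psi(\chi_{Ae})\Big\}.\tag{A.17}$$

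Having fixed $c_2$, choose $c_1$ so small that each factor in braces lies in $[\frac12,\frac32]$. Let $P_\omega$ be the resulting marginal distribution of the data, generated from $f$, $g_H$ and the function $z$ associated with $g_H$ in A.5.

Only boundedly many factors in braces involve a given $\xi_v$. Its conditional density, given all other variables, is therefore at most $C\pi$. It follows that $\max_v|\xi_v|\le(\log n)^{3/2}$ with prior probability $1-o(1)$, uniformly in $\omega$. On this event (A.10) holds for large $n$, and $g_H$ is uniformly within $h^2$ of $g_\omega=g_0+s\sum_vF_v\psi_v$.

*The distribution of the data.* The first factor in (A.17) cancels the normalising constant in $\prod_if(Q_i,X_i)$. What remains of that product is $\prod_A\prod_{e\in A}\chi_{Ae}^{a_e}$, where $a_e$ counts the design points in cell $e$.

Fix a design in $\mathcal C$, and average over $\chi$ with respect to the uniform distribution. By (A.16), the set $A$ contributes $\prod_{e\in A}EU^{a_e}$, multiplied by $e^{\kappa_A}$ if all its cells are occupied. By (A.15), the product of the latter factors is $\prod_Oe^{\ell(O)}$, taken over clusters $O$.

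The effect is to replace $\pi(\xi_v)$, at each corner of $O$, by $\pi(\xi_v')$, where $\xi_v'=\xi_v+F_v-F_{v(O)}$. At those corners the heights are $s(\xi'_v+F_{v(O)})$. Changing variable to $\xi'$ and using (A.11), we see that $P_\omega(\cdot\mid\mathcal C)$ can be generated as follows.

(i) Draw the design from a distribution that does not depend on $\omega$.

(ii) Draw independent variables $\xi'_v$ with density $\pi$, and generate responses using the heights $s\xi'_v$.

(iii) For each observation in cluster $O$, add $sF_{v(O)}$ to $Y_0$ and $Y_p$.

The signs enter only at (iii). Each observation there depends on at most one sign, through a shift of size $O(sr)$. Even if $\xi'$ is revealed, the average divergence is $\lesssim n(sr)^2/J$, which tends to zero by (A.13). With (A.14), this gives $\overline{TV}\to0$.

Now apply (A.12), with $\alpha\asymp sr$. Since $\Xi\le1$, we may discard the prior event on which $\max_v|\xi_v|>(\log n)^{3/2}$. The worst-case risk is thus at least

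$$c(sr)^2\{\tfrac12-o(1)\}-h^4\ \ge\ c\,n^{-(1+\eta)\gamma_1}(\log n)^{-4}.$$

Because $\gamma_1<1$, this exceeds $n^{-\gamma_1-\eta}$ for large $n$. $\square$

*A.8. Proof of Theorem 5.1.* By changing the units of the inputs we may take $\theta_1=\dots=\theta_p=1$. Costs are unaffected, and the errors remain independent and normal. The unit vector $U_i=W_i/|W_i|$ is a bi-Lipschitz function of $X_i$. Define

$$R_i=Y_i-\check z_i,\qquad R_{0i}=Y_{0i}-W_i^T\check z_i,\qquad e_i=g(Q_i,X_i)-W_i^T\check z_i,$$

and let $R_i^\perp$ be the component of $R_i$ orthogonal to $U_i$. Comparison with $\zeta=0$ in (5.1) shows that, with probability tending to 1,

$$\sum_i|R_i|^2+\sum_i|\check z_i|^2\le Cn.\tag{A.18}$$

*Step 1: residuals force costs down.* Let $h=\epsilon n^{-1/(d+2k)}$, with $\epsilon$ small. Call $j$ *isolated* if there is no $i\ne j$ with both $|X_i-X_j|\le h$ and $k|Q_i-Q_j|\le h^2$. Put $v_j=c_1hR_j^\perp/|R_j^\perp|$ if $j$ is isolated and $R_j^\perp\ne0$, and $v_j=0$ otherwise. Consider

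$$\zeta_j=-(2-kQ_j)U_j+v_j.$$

For each pair constrained in $\mathcal K_k$,

$$U_i^T(\zeta_j-\zeta_i)\ge k(Q_j-Q_i)+\tfrac12|U_i-U_j|^2-|U_i-U_j|\,|v_j|.$$

This is nonnegative if $c_1$ is small. Indeed, let $j$ be isolated and $i\neq j$. If $|X_i-X_j|>h$, the second term dominates the third. Otherwise $k(Q_j-Q_i)>h^2$, and the first term does so. Hence $\zeta\in\mathcal K_k$.

Since $\check z+s\zeta$ is feasible for all $s>0$, optimality gives $\sum_i(R_i+\theta_0R_{0i}W_i)^T\zeta_i\le0$. Now $W_i^TR_i=e_i+W_i^T\varepsilon_i$ and $R_{0i}=e_i+\varepsilon_{0i}$. Substituting,

$$\sum_ib_ie_i\ge c_1h\sum_{j\text{ isolated}}|R_j^\perp|-O_p(n^{1/2}),\tag{A.19}$$

where $b_i=(2-kQ_i)(|W_i|^{-1}+\theta_0|W_i|)\asymp1$.

*Step 2: the residuals are not small.* Divide $\mathcal X$ into cubes of a fixed small side $a$. The constants $c$ and $C$ in this step do not depend on $a$. In each cube choose points $x^+$ and $x^-$, a distance $a/2$ apart and placed symmetrically about the centre. Let $U^\pm$ be their unit price vectors, and let $\nu$ be the unit vector in direction $U^+-U^-$. Say that observation $i$ has *type* $\pm$ if $|X_i-x^\pm|\le ca$ and $|Y_i\mp\nu|\le\frac14$. If $i$ and $j$ have opposite types in the same cube, then $(U_j-U_i)^TY_j\ge ca$.

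Given all the $Q_i$, the observations are independent, and each has either specified type with probability at least $ca^d$. For each cube, scan the observations in increasing order of output, selecting alternately the next of type $+$ and the next of type $-$. With probability tending to 1, the resulting chains have at least $cn$ links in total.

Put $t_i=U_i^T\check z_i$. For a link from $i$ to $j$, (3.1) gives

$$t_j-t_i\ge(U_j-U_i)^T(Y_j-R_j)\ge ca-Ca|R_j^\perp|-Ca^2|R_j|,$$

since $(U_j-U_i)^TU_j=\frac12|U_j-U_i|^2$. Sum over all links. The left side telescopes, and by (A.18) it is at most $Ca^{-d/2}n^{1/2}$. Thus

$$Ca\sum_j|R_j^\perp|\ge can-Ca^2n-Ca^{-d/2}n^{1/2}.$$

Fixing $a$ small, we obtain $\sum_j|R_j^\perp|\ge c_2n$ with probability tending to 1, for some $c_2>0$.

The expected number of non-isolated points is $\lesssim\epsilon^{d+2k}n$. By (A.18) and the inequalities of Cauchy–Schwarz and Markov, they contribute at most $c_2n/2$, except with probability $O(\epsilon^{d+2k})+o(1)$. Since $d+2k>2$, we have $n^{1/2}=o(nh)$. Therefore (A.19) shows that, apart from the same exceptional probability,

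$$\sum_ib_ie_i\ge cnh.\tag{A.20}$$

*Step 3: from design points to integrated error.* Keep $\epsilon$ fixed. Let $B_i$ be the set of $(q,x)\in\mathcal R$ for which $0\le k(Q_i-q)\le h^2$, each coordinate of $x$ is within $h$ of that of $X_i$, and $2X_i-x\in\mathcal X$. This set is symmetric in prices about $X_i$, so (5.2) gives $\operatorname{ave}_{B_i}\check g\le W_i^T\check z_i$. Hence

$$e_i\le\operatorname{ave}_{B_i}(g-\check g)+\Delta_i,\qquad\Delta_i=g(Q_i,X_i)-\operatorname{ave}_{B_i}g\ge0.$$

We claim that $E\Delta_i\lesssim h^2$. Extend $g$ to all $x\in\mathbb R^d$ by (2.1). Its average over $B_i$ can only fall if output is lowered to $\max(Q_i-h^2,0)$, and the price rectangle is enlarged to the full cube of half-width $h$. Lowering output changes $g$ by $O(h^2)$ on average over $\mathcal R$, because $g$ is bounded and monotone. For prices, integration along lines parallel to $v$ shows that

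$$\int_{\mathcal X}\{2g(q,x)-g(q,x+v)-g(q,x-v)\}\,dx\lesssim|v|^2.$$

Since $f\le\Lambda$, the claim follows.

Put $Z=\sum_ib_i1_{B_i}/|B_i|$. Then

$$\int Z^2\lesssim\sum_i|B_i|^{-1}\,\#\{j:B_j\cap B_i\ne\emptyset\}.$$

With probability tending to 1, no design point is within $n^{-2}$ of the boundary of $\mathcal R$. Restricted to the event that point $i$ has this property, the expectation of $|B_i|^{-1}$ is $\lesssim(h^{-2}+\log n)^k(h^{-1}+\log n)^d=O(n)$. Given point $i$, the expected number of sets $B_j$ that meet $B_i$ is $O(1)$. Hence $\int Z^2=O_p(n^2)$, and

$$\sum_ib_ie_i\le O_p(n)\Big\{\int_{\mathcal R}(\check g-g)^2\Big\}^{1/2}+O_p(nh^2).$$

With (A.20), this shows that the double limit in the theorem is at least $1-O(\epsilon^{d+2k})$. Now let $\epsilon\downarrow0$. $\square$
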